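# A Short Proof of the Characterization of Strategyproof Quota Mechanisms under Lexicographic Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the allocation of indivisible objects without money, where an agent may receive several objects and some objects may stay unassigned. Hosseini and Larson showed that, under lexicographic preferences, a deterministic mechanism is strategyproof, non-bossy, neutral, and Pareto C-efficient exactly when it is a serial dictatorship quota mechanism. We give a short, self-contained proof. Its central step is a single misreport, a cyclic shift of a common ranking, whose outcome is determined by neutrality. Efficiency is not used in deriving the form of the mechanism. Two more paragraphs recover the characterization of Babaioff and Manaker Morag for domains of strict monotone preferences that contain the lexicographic ones and are closed under renaming objects. We also give a brief proof that random serial dictatorship with quotas is envyfree under downward lexicographic preferences.

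## 1 Introduction

Courses, tasks, and heirlooms are often distributed without payments, with each participant receiving a bundle. One way to do this is to fix an order of the agents and a quota for each position, and to let every agent, in a single turn, fill her quota from what is left. Such a *serial dictatorship quota mechanism* is strategyproof, non-bossy, and neutral. It is natural to ask whether any other mechanism has these properties.

Svensson [9] showed that none does when each agent receives one object. Hosseini and Larson [5, Theorem 2] answered the question for arbitrary quotas and lexicographic preferences, under an additional efficiency axiom. Babaioff and Manaker Morag [2] later showed that this axiom is redundant.

The difficulty with bundles is to exclude *interleaving*: when all agents report the same ranking, one of them might receive the first and third objects while another receives the second. We exclude it as follows. Let the other agents move down an object that none of them receives. This leaves the allocation unchanged. The remaining agent can now copy their report. The profile is then a renaming of the original one, so neutrality says exactly what she gets, and any gap in her bundle makes the lie profitable. The same lie shows that the unassigned objects come last.

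The theorems below are known, and the contribution lies in their proofs.

- For lexicographic preferences, we prove the characterization of [5] for any number of agents and objects and any quotas (Theorem 1). The hard direction uses two lemmas of a few lines each and no efficiency assumption.
- We deduce the characterization of [2] for strict monotone domains that contain the lexicographic preferences and are closed under renaming (Theorem 2).
- We reprove the result of [5] that a uniformly random order gives envyfreeness under downward lexicographic preferences (Theorem 3).

## 2 Related Work

Svensson's proof [9] supplies the outline that we follow. Strategyproofness and non-bossiness give a form of Maskin monotonicity [6], the order of the agents is read from a profile of identical preferences, and every other profile is compared with such a profile. Pápai [7] characterized quota mechanisms under Pareto efficiency on other preference domains. Hatfield [4] did so for responsive preferences and equal quotas.

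Hosseini and Larson [5] also follow this outline. Their Lemma 4 excludes interleaving, but its proof examines only a three-object configuration, and treats the mechanism there as a picking order. Their proof that interleaved picking orders are manipulable uses the rankings $abc$ and $bca$. This profile is the smallest instance of our cyclic shift.

Babaioff and Manaker Morag [2] treat lexicographic preferences in three stages. They derive Pareto efficiency for mechanisms that assign every object, adapt Hatfield's arguments to obtain the characterization, and handle unassigned objects by adding a dummy agent. To reach larger domains they extend the Control Lemma of Amanatidis et al. [1] and argue by induction. Our proofs use none of these steps.

The closest argument is that of Chernulich and Yenmez [3, Proposition 8]. They assume that every object is assigned, and they use a more demanding notion of strategyproofness, in which the truthful bundle must dominate every attainable bundle object by object. They derive an object-wise Maskin monotonicity, show that the mechanism is a picking sequence, and prove in a separate lemma that interleaved sequences are manipulable. Our Lemma 1 is a lexicographic version of their monotonicity step. The last paragraph of our proof of Theorem 1 is Svensson's argument, in the form that they also use.

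What differs is Lemma 2. It applies directly to an unknown mechanism, so we never have to analyze a misreport inside a picking sequence, and it deals with interleaving and unassigned objects at once.

## 3 The Model

Let $N=\{1,\dots,n\}$ be the agents and $M=\{1,\dots,m\}$ the objects. An *allocation* $A=(A_1,\dots,A_n)$ consists of disjoint subsets of $M$, which need not cover $M$. A *preference* $\succ_i$ is a strict linear order on the subsets of $M$, with weak version $\succeq_i$. Given a domain $\mathcal D$ of preferences, a *mechanism* $\pi$ maps each profile $\succ\in\mathcal D^n$ to an allocation.

A preference is *lexicographic* if there is a ranking of the objects such that, for $S\ne T$,
$$S\succ_i T\iff\text{the best object of } S\triangle T \text{ belongs to } S.$$
We identify such a preference with its ranking. Except in Section 5 and the appendix, $\mathcal D$ is the set of all lexicographic preferences. (A mechanism that accepts other reports can be restricted to this set.) The definition has the following consequence:

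$$\text{if $S$ consists of the $|S|$ best objects of $R$, $T\subseteq R$, and $T\succeq_i S$, then $T\supseteq S$.}\tag{1}$$

Indeed, if $T$ missed an object of $S$, that object would be better than every object of $T\setminus S$.

### 3.1 Properties

A permutation $\phi$ of $M$ acts on bundles, allocations, and preferences by renaming objects. In particular, it sends the ranking $o_1,\dots,o_m$ to $\phi(o_1),\dots,\phi(o_m)$. Each condition below is required for all profiles, agents, reports, and permutations.

**Definition 1 (Strategyproofness).** $\pi_i(\succ)\succeq_i\pi_i(\succ_i',\succ_{-i})$.

**Definition 2 (Non-bossiness [8]).** If $\pi_i(\succ_i',\succ_{-i})=\pi_i(\succ)$, then $\pi(\succ_i',\succ_{-i})=\pi(\succ)$.

**Definition 3 (Neutrality).** $\pi(\phi(\succ))=\phi(\pi(\succ))$.

**Definition 4 (Pareto C-efficiency).** $\pi(\succ)$ assigns exactly $C$ objects, and no other allocation $B$ of $C$ objects satisfies $B_i\succeq_i\pi_i(\succ)$ for all $i$.

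## 4 Serial Dictatorship Quota Mechanisms

**Definition 5.** Let $f=(f_1,\dots,f_n)$ be an ordering of the agents, and let $q_1,\dots,q_n$ be nonnegative integers with sum at most $m$. The *serial dictatorship quota mechanism* $\mathrm{SD}^{f,q}$ gives agent $f_k$ her favorite $q_k$-element subset of $R_k$, the set of objects not given to $f_1,\dots,f_{k-1}$.

By (1), a lexicographic agent takes her $q_k$ best objects in $R_k$. We begin with the easy direction.

**Proposition 1.** *$\mathrm{SD}^{f,q}$ is strategyproof, non-bossy, and neutral. Under lexicographic preferences it is Pareto C-efficient for $C=\sum_k q_k$.*

*Proof.* Agent $f_k$ cannot affect the earlier turns, and truthful reporting gives her the best $q_k$-element subset of $R_k$. She affects later turns only through the bundle she takes. The procedure does not refer to the names of the objects. This proves the first sentence.

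Let $A=\mathrm{SD}^{f,q}(\succ)$, and let $B$ assign $C$ objects with $B_i\succeq_i A_i$ for all $i$. If $B_{f_j}\supseteq A_{f_j}$ for all $j<k$, then $B_{f_k}\subseteq R_k$, so $B_{f_k}\supseteq A_{f_k}$ by (1). Hence $B_i\supseteq A_i$ for all $i$, and counting objects gives $B=A$. ∎

The converse needs two lemmas. When a ranking changes from $\succ_i$ to $\succ_i'$, we say that $y$ *overtakes* $x$ if $x\succ_i y$ and $y\succ_i' x$. The first lemma says that the outcome can change only if an assigned object is overtaken in its recipient's ranking.

**Lemma 1.** *Let $\pi$ be strategyproof and non-bossy, let $\succ,\succ'$ be lexicographic profiles, and let $A=\pi(\succ)$. If, for every $i$, no object of $A_i$ is overtaken in the change from $\succ_i$ to $\succ_i'$, then $\pi(\succ')=A$.*

*Proof.* Change the reports one at a time. Suppose that the outcome is $A$ before agent $i$ switches, and that she receives $T\neq A_i$ afterwards. Let $x$ and $y$ be the best objects of $A_i\triangle T$ under $\succ_i$ and $\succ_i'$, respectively. Strategyproofness before the switch gives $x\in A_i$, and after the switch it gives $y\in T$. So $y\ne x$ and $y$ overtakes $x$, a contradiction. Thus $i$ keeps $A_i$, and by non-bossiness the outcome stays $A$. ∎

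The second lemma is the central step. We write $[a,b]=\{a,a+1,\dots,b\}$.

**Lemma 2.** *Let $\pi$ be strategyproof, non-bossy, and neutral, and let $A$ be its outcome when all agents report the lexicographic ranking $1,2,\dots,m$. If $b\in A_i$, $a<b$, and no agent other than $i$ receives $a$, then $[a,b]\subseteq A_i$.*

*Proof.* Let $\phi$ be the cycle $a\mapsto a+1\mapsto\dots\mapsto b\mapsto a$. It turns the common ranking into
$$1,\dots,a-1,\quad a+1,\dots,b,\;a,\quad b+1,\dots,m,$$
and only $a$ is overtaken. If all agents except $i$ switch to this ranking, the outcome remains $A$ by Lemma 1. If $i$ then reports it too, she receives $\phi(A_i)$ by neutrality.

Suppose that $c$ is the first object of $[a,b]$ missing from $A_i$. Since $A_i$ contains $b$ and $[a,c-1]$, the bundle $\phi(A_i)$ contains $[a,c]$. The two bundles also agree on the objects before $a$. So $c$ is the best object on which they differ, and it belongs to $\phi(A_i)$. Agent $i$ gains by lying, a contradiction. ∎

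**Theorem 1 ([5]; without efficiency, [2]).** *Under lexicographic preferences, every strategyproof, non-bossy, and neutral mechanism is a serial dictatorship quota mechanism. Consequently, a mechanism is strategyproof, non-bossy, neutral, and Pareto C-efficient if and only if it is a serial dictatorship quota mechanism whose quotas sum to $C$.*

*Proof.* Let $\pi$ have the three properties, and let $A$ be as in Lemma 2. By that lemma, every nonempty bundle $A_i$ is an interval, and no unassigned object precedes an assigned one. Let $f$ list the agents in the order of their intervals, with empty-handed agents last, and put $q_k=|A_{f_k}|$. By neutrality, whenever all agents report the same ranking, $f_1$ receives its first $q_1$ objects, $f_2$ the next $q_2$, and so on.

Now take any profile $\succ$, and let $B=\mathrm{SD}^{f,q}(\succ)$, with each agent picking her objects best first. Let $\rhd$ rank the objects in the order in which they are picked, with unpicked objects last. Then $\pi(\rhd,\dots,\rhd)=B$ by the previous paragraph. When agent $i$ picked $x\in B_i$, all objects after $x$ in $\rhd$ were still available, so she prefers $x$ to each of them. Hence $x$ is not overtaken in the change from $\rhd$ to $\succ_i$, and Lemma 1 gives $\pi(\succ)=B$.

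The second assertion follows from the first and Proposition 1. ∎

If bundle sizes are prescribed in advance, as in [5], then the quotas found in the proof are those sizes, since they are read from an outcome of $\pi$.

**Example 1.** Suppose that all agents report $1,2,3,4$ and that agent $i$ receives $\{1,4\}$. The others can switch to $2,3,4,1$ without changing the outcome. If $i$ copies them, she again receives the first and fourth entries of the common ranking. These now form $\{1,2\}$, which she prefers. If instead she had received $\{4\}$, with object $1$ unassigned, the same lie would give her $\{1\}$.

## 5 Monotone Preferences

A preference is *monotone* if it ranks every set above its proper subsets. Once the lexicographic case is settled, larger monotone domains follow quickly.

**Theorem 2 ([2]).** *Let $\mathcal D$ be a domain of strict monotone preferences that contains all lexicographic preferences and is closed under renaming objects. A mechanism on $\mathcal D^n$ is strategyproof, non-bossy, and neutral if and only if it is a serial dictatorship quota mechanism.*

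The proof, given in the appendix, first shows that bundle sizes do not depend on the profile, and then repeats the last step of Theorem 1.

## 6 Randomized Quota Mechanisms

For a fixed $q$, the *random serial dictatorship quota mechanism* (RSDQ) runs $\mathrm{SD}^{f,q}$ with $f$ drawn uniformly from all $n!$ orderings. Let $p_i\in\mathbb R^M$ list the probabilities with which agent $i$ receives each object.

Call a vector *$i$-nonnegative* if it is zero or if its first nonzero entry, in the order $\succ_i$, is positive. Sums of $i$-nonnegative vectors are $i$-nonnegative. Under *downward lexicographic preferences*, agent $i$ weakly prefers $p$ to $p'$ when $p-p'$ is $i$-nonnegative. For indicator vectors $\mathbf 1_S$ of bundles, this is the lexicographic preference. A mechanism is *envyfree* if $p_i-p_j$ is always $i$-nonnegative. It is *ex post C-efficient* if it randomizes over Pareto C-efficient allocations.

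**Theorem 3 ([5]).** *Under downward lexicographic preferences, RSDQ is strategyproof, ex post C-efficient for $C=\sum_kq_k$, and envyfree.*

*Proof.* The first two properties follow from Proposition 1 by averaging over $f$. For the third, fix $i\neq j$ and, as in [5], pair each ordering in which $i$ precedes $j$ with the ordering obtained by swapping them. In the first ordering, let $i$ receive $X$ and $j$ receive $Y$. In the second, let $j$ receive $X'$ and $i$ receive $Y'$. The pair contributes
$$d=\mathbf 1_X-\mathbf 1_{X'}+\mathbf 1_{Y'}-\mathbf 1_Y$$
to $n!\,(p_i-p_j)$, so it suffices to show that $d$ is $i$-nonnegative.

If $X=X'$, the agents in between make the same choices in both orderings. Then $Y$ and $Y'$ are chosen from the same set with the same quota, so $Y'\succeq_iY$, as required.

If $X\ne X'$, let $R$ be the set available at the earlier of the two turns. The vector $d$ vanishes outside $R$. As $Y$ is disjoint from $X$, it is nonnegative on $X$ and positive on $X\setminus X'$, which is nonempty because $|X|=|X'|$. Since $X$ consists of the best objects of $R$ for $i$, the first nonzero entry of $d$ is positive. ∎

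## 7 Discussion

The hard direction of the characterization rests on one observation: an agent who copies the common report of the others receives a bundle that neutrality determines. Monotonicity lets the others move to a report that is profitable to copy, unless the bundles are consecutive blocks at the top of the ranking. Efficiency appears only as a property of the resulting mechanisms.

Neutrality is essential, even if one allows the later dictators to depend on earlier picks. Take two agents and two objects. Give object $1$ to agent $1$ and object $2$ to agent $2$, and let them swap exactly when both want to. Under lexicographic preferences this mechanism is strategyproof, non-bossy, and Pareto C-efficient for $C=2$. Yet neither agent always receives her favorite object, so there is no fixed first dictator. The characterization without neutrality stated as Theorem 4 of the arXiv version of [5] therefore fails as written. Nothing above relies on it.

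## References

1. G. Amanatidis, G. Birmpas, G. Christodoulou, E. Markakis. Truthful allocation mechanisms without payments: characterization and implications on fairness. EC 2017. arXiv:1705.10706.
2. M. Babaioff, N. Manaker Morag. On truthful mechanisms without Pareto-efficiency: characterizations and fairness. arXiv:2411.11131, 2024.
3. A. Chernulich, M. B. Yenmez. Who picks first? Compensatory fairness when equal division is impossible. arXiv:2611.09685, 2026.
4. J. W. Hatfield. Strategy-proof, efficient, and nonbossy quota allocations. *Social Choice and Welfare* 33, 505–515, 2009.
5. H. Hosseini, K. Larson. Strategyproof quota mechanisms for multiple assignment problems. arXiv:1507.07064, 2015. Our numbering refers to this version. See also: Multiple assignment problems under lexicographic preferences, AAMAS 2019.
6. E. Maskin. Nash equilibrium and welfare optimality. *Review of Economic Studies* 66, 23–38, 1999.
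7. S. Pápai. Strategyproof multiple assignment using quotas. *Review of Economic Design* 5, 91–105, 2000.
8. M. A. Satterthwaite, H. Sonnenschein. Strategy-proof allocation mechanisms at differentiable points. *Review of Economic Studies* 48, 587–597, 1981.
9. L.-G. Svensson. Strategy-proof allocation of indivisible goods. *Social Choice and Welfare* 16, 557–567, 1999.

## Appendix: Proof of Theorem 2

The proof of the first sentence of Proposition 1 is valid on $\mathcal D$, which gives one direction. Conversely, let $\pi$ have the three properties. By Theorem 1, it agrees with some $\mathrm{SD}^{f,q}$ on lexicographic profiles.

*Agent $f_k$ always receives $q_k$ objects.* Let $A=\pi(\succ)$. One at a time, let each agent $i$ switch to a lexicographic preference that ranks the objects of $A_i$ first. Suppose that the outcome is $A$ before her switch and that she receives $T$ afterwards. Strategyproofness after the switch and (1) give $T\supseteq A_i$. Strategyproofness before the switch gives $A_i\succeq_iT$. Hence $T=A_i$ by monotonicity, and the outcome stays $A$ by non-bossiness. So $A$ is also the outcome at a lexicographic profile, and $|A_{f_k}|=q_k$.

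*The mechanism is $\mathrm{SD}^{f,q}$.* Given $\succ$, let $B=\mathrm{SD}^{f,q}(\succ)$. Let $\rhd$ be a lexicographic preference that ranks the objects of $B_{f_1}$ first, those of $B_{f_2}$ next, and so on. Then $\pi(\rhd,\dots,\rhd)=B$. Let the agents switch from $\rhd$ to their preferences in $\succ$, one at a time. Suppose that the outcome is $B$ before $i=f_k$ switches and that she receives $T$ afterwards, so that $|T|=q_k$. The set $T$ contains no object of $B_{f_1},\dots,B_{f_{k-1}}$, since otherwise $T\rhd B_i$, contrary to strategyproofness before the switch. Thus $T$ is one of the sets from which $i$ chose $B_i$, and $B_i\succeq_iT$. Strategyproofness after the switch gives $T\succeq_iB_i$. Hence $T=B_i$, and the outcome stays $B$ by non-bossiness. After all the switches, $\pi(\succ)=B$. ∎
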